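# Error exponents of bosonic dephasing channels at finite mean energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Lami, and Wilde showed that, with probes of unlimited energy, discriminating two bosonic dephasing channels is equivalent to testing their phase densities. We study the same problem for arbitrary adaptive strategies with mean photon number at most $E$ per channel use. We assume that the densities are strictly positive and four times continuously differentiable, and that any photon loss is the same under both hypotheses. As $E\to\infty$, the Stein exponent falls short of the classical relative entropy by a term of order $E^{-2}$ without loss and of order $E^{-1}$ with loss, and we find both coefficients exactly. For every $E>0$, we determine all achievable pairs of positive error exponents in terms of the two energy-constrained Stein exponents, which are regularized relative entropies. In particular, adaptive strategies attain the classical Chernoff exponent exactly at a finite mean energy, whereas parallel strategies attain it at no finite mean energy.

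## I. Introduction

A bosonic dephasing channel (BDC) rotates a mode by a random angle with probability density $p$:

$$\mathcal D_p(\rho):=\int_{-\pi}^{\pi}d\phi\,p(\phi)\,U_\phi\rho U_\phi^\dagger,\qquad U_\phi:=e^{-i\hat n\phi}.\tag{1}$$

Here $\hat n$ is the photon number operator. Huang, Lami, and Wilde [1] proved that the optimal error probabilities for adaptive discrimination of $\mathcal D_p$ and $\mathcal D_q$ equal those for classical testing of $p$ against $q$, even in the presence of loss. Their probes have diverging energy, and they named the energy-constrained problem as the main open question.

Two later papers address that problem. Khabbazi Oskouei *et al.* [2] derived achievable error probabilities in the symmetric setting. Huang, Lami, Singh, and Wilde [3] bounded the Stein exponent from below by single-use relative entropies and from above by a Belavkin–Staszewski divergence. They evaluated these bounds by semidefinite programming and left the symmetric setting for future work. For finite-dimensional channels without constraints, the Stein exponent is the regularized relative entropy [4], for which a strong converse and approximation algorithms are now known [5, 6]. Large-photon-number expansions for the related task of estimating phase diffusion appear in [7].

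In this paper we consider smooth, strictly positive densities, a common transmissivity $\eta$, and the mean-energy constraint of [3, 8]. We obtain:

1. the exact leading correction to the Stein exponent at high energy, with and without loss;
2. the region of positive error exponents at every energy, expressed through the two Stein exponents;
3. a finite energy above which the Chernoff exponent equals its unconstrained value, together with a proof that this requires adaptivity.

The unlimited energy assumed in [1] is therefore unnecessary for any fixed pair of positive error exponents, and necessary for the Stein exponent.

Several ingredients have earlier origins. The constants $\kappa$ and $(1-\eta)/(4\eta)$ below are known from phase estimation [9, 10]. Our regularized chain rule adapts the smoothing argument of [4]. Our use of analytic operator families is in the spirit of Kosaki's variational formula [11] and of interpolation proofs of entropy inequalities [12]. Guessing the hypothesis before choosing the experiments goes back to Chernoff [13], and spending extra resources only on atypical data is the idea behind almost-fixed-length tests [14].

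Section II fixes the setting, Section III states the results, and Section IV gives examples. Sections V and VI prove optimality and attainability, using lemmas established in the appendices.

## II. Energy-constrained channel discrimination

Throughout, $p\ne q$ are strictly positive, $2\pi$-periodic densities of class $C^4$. The channels to be distinguished are

$$\mathcal N_p:=\mathcal L_\eta\circ\mathcal D_p,\qquad \mathcal N_q:=\mathcal L_\eta\circ\mathcal D_q .$$

The pure-loss channel $\mathcal L_\eta$ has fixed transmissivity $\eta\in(0,1]$. Its Kraus operators are $\sum_x b_l(x)|x-l\rangle\langle x|$ for $l\geq0$, where

$$b_l(x):=\Big[\tbinom xl(1-\eta)^l\eta^{x-l}\Big]^{1/2}.$$

An adaptive strategy calls the unknown channel $n$ times, with arbitrary quantum memory and operations between the calls, and then measures. A parallel strategy sends one fixed, possibly entangled, state through all $n$ calls. Let $\alpha_n$ be the probability of deciding $q$ under $\mathcal N_p$, and $\beta_n$ that of deciding $p$ under $\mathcal N_q$.

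As in [3], a strategy has *energy at most $E$* if, under each hypothesis, the mean photon numbers of its $n$ inputs sum to at most $nE$. Let $\beta_n^\star(E,\varepsilon)$ be the infimum of $\beta_n$ over such strategies with $\alpha_n\le\varepsilon$. A pair $(r_0,r_1)$ is *achievable at energy $E$* if some sequence of such strategies satisfies

$$\liminf_n-\tfrac1n\ln\alpha_n\ge r_0,\qquad\liminf_n-\tfrac1n\ln\beta_n\ge r_1.\tag{2}$$

With $D$ the relative entropy, define for $E>0$

$$S_p(E):=\sup_{k\ge1}\ \sup_\rho\ \frac1kD\big(\mathcal N_p^{\otimes k}(\rho)\,\big\|\,\mathcal N_q^{\otimes k}(\rho)\big).\tag{3}$$

Here $\rho$ is a state of $k$ modes and a reference system, with mean photon number at most $kE$ in those modes. Set $S_p(0):=S_p(0^+)$. The function $S_p$ is nondecreasing, concave by time sharing, and at most $D(p\|q)$ by data processing. Its generalized inverse

$$\mathsf E_p(R):=\inf\{E>0:S_p(E)\ge R\}$$

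is convex and nondecreasing, with $\mathsf E_p(0)=0$. Exchanging $p$ and $q$ defines $S_q$ and $\mathsf E_q$.

## III. Main results

### A. Asymmetric hypothesis testing

Put

$$L:=\ln\frac pq,\qquad\mu:=\int pL',\qquad J:=\int p\,(L')^2,\qquad J_c:=J-\mu^2 .$$

Thus $J$ is the relative Fisher information of $p$ with respect to $q$. Since $L$ is periodic and nonconstant, $J_c>0$. Let $-\zeta\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$, and let $\kappa:=4\zeta^3/27\approx1.894$.

**Theorem 1.** *Under the assumptions of Section II, for every $E>0$,*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}-\frac1n\ln\beta_n^\star(E,\varepsilon)=S_p(E),\tag{4}$$

*and the same holds with $\limsup$. As $E\to\infty$,*

$$S_p(E)=\begin{cases}D(p\|q)-\dfrac{\kappa J_c}{3E^2}+o(E^{-2}),&\eta=1,\\[2ex] D(p\|q)-\dfrac{(1-\eta)J}{12\,\eta E}+o(E^{-1}),&\eta<1.\end{cases}\tag{5}$$

The main content is (5), which evaluates the regularization in (3) to leading order. It implies that $S_p(E)<D(p\|q)$ at every finite $E$, and that $\mathsf E_p$ is finite on $[0,D(p\|q))$.

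### B. Trade-off between the error exponents

For $0\le s<1$, let $D_s(p\|q):=\frac1{s-1}\ln\int p^sq^{1-s}$. This increases strictly from $0$ towards $D(p\|q)$. Positive exponents $(r_0,r_1)$ are achievable in classical testing exactly when [15]

$$sr_0+(1-s)r_1\le-\ln\int p^sq^{1-s}\quad\text{for some }s\in(0,1).\tag{6}$$

For $r_0,r_1>0$ and $\tau\in[0,1]$, define

$$B_p(\tau):=\min_{0\le s<1}\Big\{r_1+\frac{s\,r_0}{1-s}-(1-\tau)D_s(p\|q)\Big\}.\tag{7}$$

We will see that a strategy must have accumulated relative entropy at least $nB_p(\tau)-o(n)$ after $\tau n$ calls.

Only values $s\le s_0$ matter in (7), where $s_0r_0/(1-s_0)=D(p\|q)$. Hence $B_p$ is concave, with slopes in $[0,D_{s_0}(p\|q)]$. Also $B_p(1)=r_1$, and (6) is equivalent to $B_p(0)\le0$.

When (6) holds, let $Y_p$ be the least concave majorant of $\max\{B_p,0\}$. It starts at $Y_p(0)=0$, is linear on some interval $[0,\tau_0]$, and equals $B_p$ on $[\tau_0,1]$. Its slopes also lie in $[0,D_{s_0}(p\|q)]$, so

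$$W_p(r_0,r_1):=\int_0^1d\tau\ \mathsf E_p\big(Y_p'(\tau)\big)<\infty.\tag{8}$$

Define $B_q$, $Y_q$, and $W_q(r_0,r_1)$ by exchanging $(p,r_0)$ with $(q,r_1)$.

**Theorem 2.** *Under the assumptions of Section II, let $E,r_0,r_1>0$. The pair $(r_0,r_1)$ is achievable at energy $E$ if and only if (6) holds and*

$$E\ge W(r_0,r_1):=\max\{W_p(r_0,r_1),W_q(r_0,r_1)\}.\tag{9}$$

*These conditions remain necessary if (2) is required only along a subsequence.*

Together, Theorems 1 and 2 give the required energy explicitly near the Stein endpoint. Let $V$ be the variance of $L$ under $p$, and let $r_1$ be the largest value allowed by (6). As $r_0\to0$,

$$W(r_0,r_1)\sim\begin{cases}\dfrac45\sqrt{\dfrac{\kappa J_c}3}\,\Big(\dfrac2{Vr_0}\Big)^{1/4},&\eta=1,\\[2ex]\dfrac{(1-\eta)J}{18\,\eta}\Big(\dfrac2{Vr_0}\Big)^{1/2},&\eta<1.\end{cases}\tag{10}$$

To see this, note that $Y_p=B_p$ here and that $D_s(p\|q)=D(p\|q)-(1-s)V/2+O((1-s)^2)$. Minimizing in (7) gives $D(p\|q)-Y_p'(\tau)\sim\sqrt{Vr_0/(2(1-\tau))}$. Now invert (5) and use dominated convergence in (8), whose integrand is largest at $\tau=0$. The quantity $W_q$ stays bounded because $r_1$ stays away from zero.

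### C. Symmetric hypothesis testing

Let $C:=-\ln\min_{s\in[0,1]}\int p^sq^{1-s}$ be the Chernoff divergence, with minimizer $s_*\in(0,1)$. By [1], it is the symmetric error exponent at unlimited energy.

**Theorem 3.** *Under the assumptions of Section II, fix $\lambda\in(0,1)$ and $E>0$. Let $P_n(E)$ be the infimum of $\lambda\alpha_n+(1-\lambda)\beta_n$ over adaptive strategies of energy at most $E$. Then $\lim_n-\frac1n\ln P_n(E)$ exists, and it equals $C$ if and only if $E\ge E_*:=W(C,C)$. Moreover,*

$$E_*\le\max\Big\{(1-s_*)\,\mathsf E_p\Big(\frac C{1-s_*}\Big),\ s_*\,\mathsf E_q\Big(\frac C{s_*}\Big)\Big\}<\infty.\tag{11}$$

*For parallel strategies, the upper limit of the corresponding exponent is strictly less than $C$ at every finite $E$.*

The claims about adaptive strategies follow from Theorem 2 with $r_0=r_1$. The limit exists because an exponent reached along a subsequence is then achievable along the whole sequence.

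For (11), take $r_0=r_1=C$. Then $B_p(0)=0$ and $B_p(\tau)\le\tau C/(1-s_*)$, so $Y_p'\le C/(1-s_*)$. Also $\int_0^1Y_p'=C$. Convexity of $\mathsf E_p$ gives

$$W_p(C,C)\le C\,\mathsf E_p(R)/R\qquad\text{for every }R\ge C/(1-s_*),\tag{12}$$

and likewise for $q$. Parallel strategies are treated in Section V D.

## IV. Examples of bosonic dephasing channels

If $p$ and $q$ are even, then $\mu=0$ and $J_c=J$. This covers the wrapped normal, wrapped Cauchy, and von Mises families of [1]. For von Mises densities proportional to $e^{\cos(\phi)/\lambda_1}$ and $e^{\cos(\phi)/\lambda_2}$,

$$J=\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big)^2\lambda_1\frac{I_1(1/\lambda_1)}{I_0(1/\lambda_1)},$$

where $I_0$ and $I_1$ are modified Bessel functions.

The threshold $E_*$ can be small. Take $\eta=1$, $p\propto e^{\cos\phi}$, and $q\propto e^{-\cos\phi}$, and put $c:=I_1(1)/I_0(1)\approx0.4464$. Then $s_*=1/2$ and $C=\ln I_0(1)<0.236$.

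Let $|\pm\rangle:=(|0\rangle\pm\sqrt2|1\rangle+|2\rangle)/2$. Send $|+\rangle$, which has mean photon number one, and measure in a basis containing $|\pm\rangle$. Under $p$, these two outcomes have probabilities $(2+c)/4$ and $(2-3c)/4$. Under $q$ the probabilities are exchanged. Hence

$$S_p(1),\,S_q(1)\ \ge\ c\ln\frac{2+c}{2-3c}>0.584>2C.$$

By (12), $E_*<0.41$. For this pair, a mean of $0.41$ photons per call gives the same Chernoff exponent as unlimited energy.

## V. Optimality

### A. Two chain rules

In the next two lemmas, $\rho$ and $\sigma$ are states of one mode and an arbitrary reference system.

**Lemma 4** (Appendix A). *If $\operatorname{Tr}[\hat n\rho]<\infty$, then*

$$D(\mathcal N_p(\rho)\|\mathcal N_q(\sigma))\le D(\rho\|\sigma)+S_p(\operatorname{Tr}[\hat n\rho]).$$

Given a strategy, let $d_j$ be the relative entropy between its states under the two hypotheses after $j$ calls. Let $E_j$ be the mean photon number of the $j$th input under $\mathcal N_p$. Lemma 4 and data processing give

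$$d_j\le\sum_{i=1}^jS_p(E_i).\tag{13}$$

By concavity, $d_n\le nS_p(E)$. Data processing also gives $(1-\alpha_n)\ln(1/\beta_n)\le d_n+\ln2$, which proves the upper bound in (4).

The second chain rule is explicit. For a family of functions $(a_l)_{l\ge0}$, write $\langle a\rangle_x:=\sum_lb_l(x)^2a_l(x)$. Let $P_\rho$ be the photon number distribution of $\rho$.

**Lemma 5** (Appendix C). *Let $w=L'$ or $w=L'-\mu$, and put $G:=\int pw^2=\int pwL'$. Let $0<\delta\le1$, and let $a_l:\mathbb R\to\mathbb R$ be compactly supported $C^2$ functions with $|a_l'|\le\delta^2$ and $|a_l''|\le\delta^3$. Suppose that, for all integers $x\ge0$,*

$$\langle a\rangle_x\int pw=0,\qquad\langle a^4\rangle_x\le\delta^4.\tag{14}$$

*Then*

$$D(\mathcal N_p(\rho)\|\mathcal N_q(\sigma))\le D(\rho\|\sigma)+D(p\|q)+\frac G3\sum_xP_\rho(x)\langle a^2-a'\rangle_x+O(\delta^3).$$

*The implied constant depends only on a bound for the $C^4$ norms of $\ln p$ and $\ln q$.*

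### B. High-energy bounds

We choose $a_l$ so that $\langle a^2-a'\rangle_x$ lies below an increasing affine function of $x$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,3]$ and equals one on $[0,2]$.

*Without loss.* Let $\psi(u)\propto\mathrm{Ai}(2\zeta u/3-\zeta)$ be normalized in $L^2(0,\infty)$. It vanishes at zero, is positive for $u>0$, and satisfies

$$\psi''=\kappa(2u-3)\psi,\qquad\int_0^\infty u\psi^2=1,\qquad\int_0^\infty(\psi')^2=\kappa.\tag{15}$$

The two integrals follow by integrating the differential equation against $\psi$ and $u\psi'$.

For $\epsilon>0$, put $A_0(u):=-\psi'(u+\epsilon)/\psi(u+\epsilon)$. Then $A_0^2-A_0'=\kappa(2u+2\epsilon-3)$, and $A_0(u)=O(\sqrt u)$ as $u\to\infty$. Let $A(u):=\chi(u/N)A_0(u)$ for $u\ge0$, extended to a smooth compactly supported function on $\mathbb R$. For $N$ large and all $u\geq0$,

$$A^2-A'\le\chi(u/N)\,\kappa(2u+2\epsilon-3)+O(N^{-1/2})\le\kappa(2u-3+3\epsilon).$$

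Apply Lemma 5 to each call, with $w=L'-\mu$, $a_l(x)=A(x/E)/E$, and $\delta=O_\epsilon(1/E)$. Summing over the calls and using the energy constraint, we get

$$\frac{d_n}n\le D(p\|q)-\frac{\kappa J_c(1-3\epsilon)}{3E^2}+O_\epsilon(E^{-3}).\tag{16}$$

*With loss.* Take $w=L'$ and

$$a_l(x):=\chi(x/E)\,\frac{(1-\eta)x-l}{2\eta E}\quad(l\le3E),\qquad a_l:=0\quad(l>3E).$$

The binomial moments give $\langle a\rangle_x=0$ and $\langle a^4\rangle_x=O(E^{-2})$. Also $a_l'=O(E^{-1})$ and $a_l''=O(E^{-2})$ uniformly, so we may take $\delta=O(E^{-1/2})$. With $u=x/E$,

$$\langle a^2-a'\rangle_x=\frac{1-\eta}{4\eta E}\big(\chi(u)^2u-2\chi(u)\big)\le\frac{1-\eta}{4\eta E}(u-2).$$

Summing as before yields

$$\frac{d_n}n\le D(p\|q)-\frac{(1-\eta)J}{12\eta E}+O(E^{-3/2}).\tag{17}$$

Both bounds hold for every $n$ and every strategy, including the probes in (3). This proves the upper bounds in (5).

### C. Energy needed for a pair of exponents

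Suppose that strategies of energy at most $E$ satisfy (2), possibly along a subsequence. We first show that

$$\liminf_n d_{\lfloor\tau n\rfloor}/n\ge B_p(\tau)\qquad(0\le\tau\le1).\tag{18}$$

For $\tau=1$ this follows from the data-processing bound stated after (13). For $\tau<1$, set $j=\lfloor\tau n\rfloor$ and choose a density $\tilde p$ with $(1-\tau)D(\tilde p\|p)<r_0$.

Run the strategy with $\mathcal N_p$ in the first $j$ calls and $\mathcal N_{\tilde p}$ in the others. As in [1], its decision is a randomized test on the last $n-j$ phases. By the law of large numbers for $\ln(\tilde p/p)$, it decides $q$ with probability at most

$$e^{(n-j)(D(\tilde p\|p)+\epsilon)}\alpha_n+o(1),\tag{19}$$

which tends to zero for small $\epsilon>0$. Compare this run with the run under $\mathcal N_q$. Data processing gives

$$(1-o(1))\ln(1/\beta_n)\le d_j+(n-j)D(\tilde p\|q)+\ln2 .$$

Now (18) follows from the classical identity [15]

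$$\inf_{\tilde p:\,D(\tilde p\|p)<u}D(\tilde p\|q)=\max_{0\le s<1}\Big\{D_s(p\|q)-\frac{su}{1-s}\Big\}\qquad(u>0).$$

Taking $\tau=0$ in (18) gives (6).

Next put $T_n(\tau):=\int_0^\tau d\tau'\,S_p(E_{\lceil n\tau'\rceil})$. By (13) and (18), $\liminf_nT_n\ge B_p$ pointwise.

Let $g(\tau)$ be the right derivative of $\mathsf E_p$ at $Y_p'(\tau)$. It is bounded, nonnegative, nonincreasing, and constant on $[0,\tau_0)$. Hence $g(\tau)=\nu((\tau,1])$ almost everywhere, for a finite positive measure $\nu$ on $[\tau_0,1]$. Convexity of $\mathsf E_p$ and Fubini's theorem give

$$E\ge\int_0^1\mathsf E_p(T_n')\ge W_p+\int_0^1g\,(T_n-Y_p)'=W_p+\int(T_n-Y_p)\,d\nu .$$

Since $Y_p=B_p$ on $[\tau_0,1]$, Fatou's lemma yields $E\ge W_p$. Exchanging the hypotheses yields $E\ge W_q$. This proves necessity in Theorem 2.

### D. Parallel strategies

Suppose that parallel strategies of energy at most $E$ reach the pair $(C,C)$ along a subsequence. Let $p_s\propto p^sq^{1-s}$ for $s_*<s<1$. Then $D(p_s\|p)<C$, and $D(p_s\|q)\to C$ as $s\downarrow s_*$.

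By (19) with $j=0$, the strategy decides $p$ with probability tending to one when the channel is $\mathcal N_{p_s}$. Its input does not depend on the channel, so the energy constraint still holds in this run. Therefore $C\le S^{(s)}(E)$, where $S^{(s)}$ is the quantity (3) for the pair $(p_s,q)$.

The bounds (16) and (17) hold uniformly for these pairs, because $\ln p_s$ is bounded in $C^4$ and the corresponding $J_c$ is bounded away from zero. Thus there are $E'\ge E$ and $c>0$, independent of $s$, such that

$$C\le S^{(s)}(E')\le D(p_s\|q)-c.$$

Letting $s\downarrow s_*$ gives a contradiction, which proves the last claim of Theorem 3.

## VI. Attainability

The lower bound in (4) follows by repeating a probe from (3) and applying the direct part of the quantum Stein lemma [16]. That part extends to our setting by first compressing the two outputs to a large finite-dimensional space. It remains to attain (5) and (9).

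### A. Smooth-envelope method

Let $P$ be a finitely supported distribution on $k$-tuples of photon numbers. We use the probe $\sum_x\sqrt{P(x)}\,|x\rangle|x\rangle$, whose first factor is a reference system. Define the unit vector

$$f(x,l):=\sqrt{P(x)}\prod_{j=1}^kb_{l_j}(x_j),$$

extended by zero to all $x\in\mathbb Z^k$. Let $\nabla_j$ be the forward difference in $x_j$.

**Lemma 6** (Appendix D). *Suppose that $\|\nabla_j^2f\|\le\delta^2\le1$ for all $j$. Then the outputs $\rho$ and $\sigma$ of this probe under $\mathcal N_p^{\otimes k}$ and $\mathcal N_q^{\otimes k}$ satisfy*

$$D(\rho\|\sigma)\ge kD(p\|q)-\frac13\Big(J_c\sum_j\|\nabla_jf\|^2+\mu^2\Big\|\sum_j\nabla_jf\Big\|^2\Big)-O(\delta^{5/2}).$$

*The implied constant depends only on $k$, $p$, and $q$.*

*Without loss.* Approximate and rescale the function in (15) to obtain normalized, nonnegative $\psi_\epsilon\in C_c^\infty(0,\infty)$ with $\int u\psi_\epsilon^2\le1-2\epsilon$ and $\|\psi_\epsilon'\|^2\to\kappa$ as $\epsilon\to0$. Choose a normalized $\gamma\in C_c^\infty(0,\epsilon)$ and set

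$$\Psi(u_1,\dots,u_k):=\Big[\int dv\,\gamma(v)^2\prod_j\psi_\epsilon(u_j-v)^2\Big]^{1/2}.$$

This function is Lipschitz, normalized, and compactly supported in the open orthant. Each coordinate has mean at most $1-\epsilon$ under $\Psi^2$.

Since $\Psi$ is a norm in $L^2(dv)$, the triangle inequality gives $\|\partial_j\Psi\|\le\|\psi_\epsilon'\|$. A common shift of all the $u_j$ can be moved onto $\gamma$, so the same argument gives $\|\sum_j\partial_j\Psi\|\le\|\gamma'\|$. Mollifying and renormalizing $\Psi$ changes these quantities arbitrarily little.

With the mollified function, take $P(x)\propto\Psi(x/E)^2$. For large $E$ the energy constraint holds and $\delta=O(1/E)$. Lemma 6 and convergence of Riemann sums give

$$\limsup_{E\to\infty}E^2\big(D(p\|q)-S_p(E)\big)\le\frac13\Big(J_c\|\psi_\epsilon'\|^2+\frac{\mu^2}k\|\gamma'\|^2\Big).$$

Letting $k\to\infty$ and then $\epsilon\to0$ proves the first line of (5).

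*With loss.* Take $k=1$ and $\sqrt{P(x)}\propto\gamma(x/E)$, now with a nonzero $\gamma\ge0$ in $C_c^\infty(1-\epsilon,1)$. Write $b(x):=(b_l(x))_l$.

If $M$ is binomial with parameters $x$ and $\eta$, then $\langle b(x-j),b(x)\rangle=\mathbb E\sqrt{R_j}$ for $j=1,2$, where

$$R_1=\frac M{\eta x},\qquad R_2=\frac{M(M-1)}{\eta^2x(x-1)}.$$

The variable $R_j$ has mean one and variance $j^2(1-\eta)/(\eta x)+O(x^{-2})$. Its third and fourth central moments are $O(x^{-2})$. Uniformly for $v\ge-1$, we have $\sqrt{1+v}=1+v/2-v^2/8+v^3/16+O(v^4)$. Therefore

$$\langle b(x-j),b(x)\rangle=1-\frac{j^2(1-\eta)}{8\eta x}+O(x^{-2}).$$

It follows that $\|\nabla b(x)\|^2=(1-\eta)/(4\eta x)+O(x^{-2})$ and $\|\nabla^2b(x)\|=O(1/x)$.

Since $\|\nabla^i\sqrt P\|=O(E^{-i})$ for $i=1,2$, the product rule gives

$$\|\nabla^2f\|=O(1/E),\qquad\|\nabla f\|^2\le\frac{1-\eta}{4\eta(1-\epsilon)E}+o(1/E).$$

Apply Lemma 6 with $\delta=O(E^{-1/2})$, use $J_c+\mu^2=J$, and let $\epsilon\to0$. This completes the proof of Theorem 1.

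### B. Switching method

Assume (6) and (9), and fix $\delta>0$. The strategy uses economical probes while the evidence grows on schedule, and bright probes otherwise.

*Bright probes.* A coherent state followed by heterodyne detection yields a phase estimate with density $p_*$ or $q_*$. These are averages of translates of $p$ and $q$, and they converge to $p$ and $q$ in $L^1$ as the amplitude grows [1, Lemma 2 and Section VII]. All these densities lie between fixed positive constants. We can therefore fix an amplitude for which $p_*\ne q_*$ and

$$\int p_*^sq_*^{1-s}\le e^\delta\int p^sq^{1-s}\qquad\text{for all }s\in[0,1].\tag{20}$$

*Schedules.* Divide $[0,1]$ into equal intervals, so short that the linear interpolant of $Y_p$ is within $\delta$ of $Y_p$. Let $R_i$ be its slope on the $i$th interval. By (3) and the Stein lemma, there are a probe of some number $k_i$ of modes and a binary measurement such that:

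- the mean photon number of the probe is at most $k_i(\mathsf E_p(R_i)+\delta)$;
- the relative entropy of the outcome distributions is at least $k_i(R_i-\delta)$.

The *$p$-schedule* repeats this experiment while the fraction of elapsed calls is in the $i$th interval, and sends vacuum in the $O(1)$ leftover calls. By Jensen's inequality, its total energy is at most $n(W_p+\delta)+O(1)$. Define the $q$-schedule in the same way.

*Strategy.* Let $\Lambda_j$ be the log-likelihood ratio of $p$ against $q$ for the outcomes obtained in the first $j$ calls.

1. Send $\lceil\sqrt n\rceil$ bright probes, and guess the hypothesis from the sign of the log-likelihood ratio.
2. If the guess is $p$, follow the $p$-schedule. After each block, check whether $\Lambda_j\ge n(Y_p(j/n)-3\delta)$. At the first failure, switch to bright probes for all remaining calls. Proceed symmetrically if the guess is $q$.
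3. Decide $p$ if and only if $\Lambda_n\ge n(r_1-r_0)$.

Because $p/q$ is bounded above and below, all increments of $\Lambda_j$ are bounded independently of $n$.

*Energy.* Under $\mathcal N_p$, the guess is correct with probability tending to one. Along the uninterrupted $p$-schedule, the increments are independent, and their means up to call $j$ sum to at least $n(Y_p(j/n)-2\delta)-O(\sqrt n)$. Hoeffding's inequality and a union bound show that the probability of a switch tends to zero.

The bright probes have fixed energy, so the mean energy per call under $\mathcal N_p$ is at most $W_p+\delta+o(1)$. Under $\mathcal N_q$ it is at most $W_q+\delta+o(1)$.

*Errors.* Let $\mathbb P$ and $\mathbb Q$ be the laws of the full outcome record. The decision rule gives

$$e^{nr_0}\alpha_n+e^{nr_1}\beta_n=\int\min\{e^{nr_0}d\mathbb P,\ e^{nr_1}d\mathbb Q\}.\tag{21}$$

Consider the event that the guess is $p$ and the schedule ends after $j=\tau n$ calls, where $j=n$ if there is no switch. For large $n$, bounded increments imply $\Lambda_j\ge n(Y_p(\tau)-4\delta)$ on this event.

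Use $\min\{x,y\}\le x^sy^{1-s}$, and apply (20) to the last $n-j$ outcomes. The contribution of the event to (21) is then at most

$$e^{n(sr_0+(1-s)r_1)}\,e^{-n(1-s)(Y_p(\tau)-4\delta)}\Big(e^\delta\int p^sq^{1-s}\Big)^{n-j}.$$

For the minimizing $s$ in (7), this is at most

$$e^{n(1-s)(B_p(\tau)-Y_p(\tau))+5n\delta}\le e^{5n\delta}.$$

The same bound holds when the guess is $q$. There are at most $2n$ such events, so the error exponents are at least $r_0-5\delta$ and $r_1-5\delta$.

Finally, run this strategy on only $\lfloor nE/(E+2\delta)\rfloor$ calls and send vacuum in the rest. For large $n$ the energy is then at most $E$. Letting $\delta\to0$ slowly enough with $n$ achieves $(r_0,r_1)$. This completes the proofs of Theorems 2 and 3.

## VII. Conclusion

For smooth, strictly positive phase densities, we have determined how a mean-energy constraint changes the discrimination exponents of [1]. The Stein exponent loses the explicit amount (5) at high energy. Every classically achievable pair of positive exponents remains achievable at any positive energy that is at least the finite value (9).

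The results have three limitations. First, at a fixed energy, $S_p$ remains a regularized quantity, although any explicit probe gives an upper bound on $\mathsf E_p$, as in Section IV. Second, the switching method depends on the constraint being on the mean: its bright probes occupy a vanishing expected fraction of the calls, but their energy grows with $n$. A hard photon-number cutoff is a different problem. Third, we have not treated exact error probabilities at finite $n$, parameter estimation, or unequal transmissivities.

## References

[1] Z. Huang, L. Lami, and M. M. Wilde, Exact quantum sensing limits for bosonic dephasing channels, PRX Quantum **5**, 020354 (2024); arXiv:2402.05793.

[2] S. Khabbazi Oskouei, L. Memarzadeh, S. Mancini, and M. Rexiti, Discrimination of bosonic dephasing quantum channels, arXiv:2407.14935.

[3] Z. Huang, L. Lami, V. Singh, and M. M. Wilde, Efficiently computable strategies and limits for bosonic channel discrimination, arXiv:2603.19911.

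[4] K. Fang, O. Fawzi, R. Renner, and D. Sutter, Phys. Rev. Lett. **124**, 100501 (2020).

[5] M. Gao, Z. Ji, and C. Liu, arXiv:2609.27196; J. Wang and Y. Yang, arXiv:2609.28635; L. Schmitt and D. Sutter, arXiv:2609.29885.

[6] Y. Xu and K. Fang, arXiv:2611.02425.

[7] S. I. Knysh and G. A. Durkin, arXiv:1307.0470; S. I. Knysh, E. H. Chen, and G. A. Durkin, arXiv:1402.0495.

[8] M. M. Wilde, M. Berta, C. Hirche, and E. Kaur, Lett. Math. Phys. **110**, 2277 (2020).

[9] A. Bandilla, H. Paul, and H.-H. Ritze, Quantum Opt. **3**, 267 (1991); D. W. Berry, M. J. W. Hall, M. Zwierz, and H. M. Wiseman, Phys. Rev. A **86**, 053813 (2012).

[10] B. M. Escher, R. L. de Matos Filho, and L. Davidovich, Nat. Phys. **7**, 406 (2011).

[11] H. Kosaki, J. Operator Theory **16**, 335 (1986).

[12] M. M. Wilde, Proc. R. Soc. A **471**, 20150338 (2015); D. Sutter, M. Berta, and M. Tomamichel, Commun. Math. Phys. **352**, 37 (2017).

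[13] H. Chernoff, Ann. Math. Statist. **30**, 755 (1959).

[14] A. Lalitha and T. Javidi, Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test, Proc. IEEE ISIT (2016).

[15] W. Hoeffding, Ann. Math. Statist. **36**, 369 (1965); R. E. Blahut, IEEE Trans. Inf. Theory **20**, 405 (1974).

[16] F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991).

[17] M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016), Chapter 6.

## Appendix A: Regularized chain rule

We first reduce Lemmas 4 and 5 to positive definite states with a photon-number cutoff and a finite-dimensional reference.

Let $\Pi$ be the product of a photon-number cutoff and a finite-rank projector on the reference. Let $\rho_\Pi$ and $\sigma_\Pi$ be the normalized compressions. Data processing under the pinching by $\{\Pi,I-\Pi\}$ gives

$$\operatorname{Tr}[\Pi\rho]\,D(\rho_\Pi\|\sigma_\Pi)\le D(\rho\|\sigma).$$

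Mixing both compressions with the same small amount of the maximally mixed state does not increase their relative entropy. As the mixing vanishes and $\Pi\uparrow I$, the states converge in trace norm and the photon-number terms in both lemmas converge. Lower semicontinuity of the output relative entropy completes the reduction.

*Proof of Lemma 4.* Fix $R>D(\rho\|\sigma)$. By the asymptotic equipartition property [17], there are states $\rho_m$ with

$$\|\rho_m-\rho^{\otimes m}\|_1\to0,\qquad\rho_m\le e^{mR}\sigma^{\otimes m}.$$

Because of the cutoff, $\rho_m$ has mean photon number $m(\operatorname{Tr}[\hat n\rho]+o(1))$. Operator monotonicity of the logarithm and (3) give

$$\begin{aligned}D\big(\mathcal N_p^{\otimes m}(\rho_m)\big\|\mathcal N_q(\sigma)^{\otimes m}\big)&\le mR+D\big(\mathcal N_p^{\otimes m}(\rho_m)\big\|\mathcal N_q^{\otimes m}(\rho_m)\big)\\&\le mR+mS_p\big(\operatorname{Tr}[\hat n\rho]+o(1)\big).\end{aligned}$$

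The state $\mathcal N_q(\sigma)$ is positive definite on the cutoff space, so the logarithm of its $m$th tensor power has norm $O(m)$. Together with Fannes' inequality, this shows that the left side is $mD(\mathcal N_p(\rho)\|\mathcal N_q(\sigma))+o(m)$. Divide by $m$, let $m\to\infty$, and then let $R\downarrow D(\rho\|\sigma)$. ∎

## Appendix B: An inequality on a strip

Define the weights

$$\omega_0(t):=\frac\pi{2\sinh^2\pi t},\qquad\omega_1(t):=\frac\pi{2\cosh^2\pi t}.$$

We use the following standard integrals over $\mathbb R$:

$$\int\omega_0t^2=\tfrac16,\quad\int\omega_0t^4=\tfrac1{30},\quad\int\omega_1=1,\quad\int\omega_1t^2=\tfrac1{12},\quad\int\omega_1t^4=\tfrac7{240}.\tag{B1}$$

**Lemma 7.** *Let $F$ be entire and polynomially bounded on $0\le\operatorname{Re}z\le\frac12$, with $F(0)=1$. Suppose that*

$$|F(it)|^2\le1+\Delta_0(t),\qquad|F(\tfrac12+it)|^2\le1+\Delta_1(t),$$

*where $\omega_0\Delta_0$ and $\omega_1\Delta_1$ are integrable. Then*

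$$\operatorname{Re}F'(0)\le\int\omega_0\Delta_0+\int\omega_1\Delta_1.$$

*Proof.* Integrate $\pi^2(F(z)-1)/\sin^2\pi z$ around the strip. Its only singularity there is at the boundary point $0$, where it has at most a simple pole, with residue $F'(0)$. The half-residue formula gives

$$F'(0)=2\,\mathrm{p.v.}\!\int\omega_0(t)\big(F(it)-1\big)dt+2\int\omega_1(t)\big(F(\tfrac12+it)-1\big)dt.$$

Take real parts and use $2(\operatorname{Re}F-1)\le|F|^2-1$. ∎

In the next two appendices, implied constants may grow polynomially in $|t|$. This is harmless because both weights decay exponentially.

## Appendix C: Calculations for the explicit chain rule

*Proof of Lemma 5.* By Appendix A, we may take $\rho$ and $\sigma$ positive definite on a cutoff space. Write $b_l$ for $b_l(\hat n)$, and set

$$\rho_l:=b_l\mathcal D_p(\rho)b_l,\qquad\sigma_l:=b_l\mathcal D_q(\sigma)b_l.$$

Both are positive definite on the range of $b_l$, where their powers are taken. The channel outputs are obtained from $\bigoplus_l\rho_l$ and $\bigoplus_l\sigma_l$ by removing $l$ photons and discarding $l$. It therefore suffices to bound $\widetilde D:=D(\bigoplus_l\rho_l\|\bigoplus_l\sigma_l)$.

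Define

$$\begin{aligned}m_{l,z}(x,\phi)&:=p(\phi)e^{-zL(\phi)}\Big[1+iz(1-z)a_l(x)w(\phi)+\tfrac G2(z^2-z^4)a_l(x)^2\Big],\\X_l(z)&:=\int d\phi\ b_l\,m_{l,z}(\hat n,\phi)\,U_\phi\sigma^z\rho^{1-z}U_\phi^\dagger\,b_l,\\F(z)&:=\sum_l\operatorname{Tr}\big[\sigma_l^{-z}X_l(z)\rho_l^z\big].\end{aligned}$$

The function $F$ is entire and polynomially bounded on the strip. Since $X_l(0)=\rho_l$, we have $F(0)=1$. By (14), $\langle\int m_z\rangle_x=1-zD(p\|q)+O(z^2)$. Consequently,

$$F'(0)=\widetilde D+\sum_l\operatorname{Tr}X_l'(0)=\widetilde D-D(\rho\|\sigma)-D(p\|q).\tag{C1}$$

*The line $z=it$.* Write the integrand of $F$ as the trace of the product of

$$p^{-1/2}\sigma_l^{-it}b_l\,m_{l,z}U_\phi\sigma^{it}\rho^{1/2-it}\qquad\text{and}\qquad p^{1/2}\rho^{1/2}U_\phi^\dagger b_l\rho_l^{it}.$$

The squared Hilbert–Schmidt norms of the second factor, summed over $l$ and integrated over $\phi$, give one. The Cauchy–Schwarz inequality therefore yields

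$$|F(it)|^2\le\sum_xP_{\sigma^{it}\rho\sigma^{-it}}(x)\Big\langle\int\frac{|m_z|^2}p\Big\rangle_x .$$

Put $\gamma_t:=G(t^2+t^4)/2$. On expanding the square, the terms linear in $a$ vanish by (14), and the quadratic terms cancel. What remains is

$$\Big\langle\int\frac{|m_z|^2}p\Big\rangle_x=1+2t\gamma_t\langle a^3\rangle_x\int pw+\gamma_t^2\langle a^4\rangle_x .$$

Since $\langle|a|^3\rangle_x\le\delta^3$ for every $x$, we conclude that

$$|F(it)|^2\le1+t^2O(\delta^3).\tag{C2}$$

*The line $z=\frac12+it$.* Here $c:=z(1-z)=\frac14+t^2$ is real. We move the function of $\hat n$ to the right by defining

$$\widetilde m_{l,z}(y,\phi):=\frac1{2\pi}\sum_{k\in\mathbb Z}e^{ik\phi}\int d\theta\,m_{l,z}(y+k,\theta)e^{-ik\theta}.$$

The functions $m_{l,z}(x,\cdot)$ and $\widetilde m_{l,z}(y,\cdot)$ have the same Fourier coefficient at $x-y$. Comparing Fock matrix elements gives

$$X_l(z)=\int d\phi\ b_lU_\phi\sigma^z\rho^{1-z}U_\phi^\dagger\,\widetilde m_{l,z}(\hat n,\phi)\,b_l .$$

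Apply the Cauchy–Schwarz inequality to the factors

$$q^{1/2}\rho_l^z\sigma_l^{-z}b_lU_\phi\sigma^{1/2}\qquad\text{and}\qquad q^{-1/2}\sigma^{it}\rho^{1/2-it}U_\phi^\dagger\widetilde m_{l,z}b_l.$$

The first has total squared norm $\sum_l\operatorname{Tr}\rho_l=1$, so

$$|F(z)|^2\le\sum_yP_\rho(y)\Big\langle\int\frac{|\widetilde m_z|^2}q\Big\rangle_y.\tag{C3}$$

Let $h:=pe^{-zL}w$. Both $h$ and $pe^{-zL}$ are $C^3$, so their Fourier coefficients are absolutely summable against $k^2$. The hypotheses give

$$|a_l(y+k)-a_l(y)-ka_l'(y)|\le k^2\delta^3,\qquad|a_l(y+k)^2-a_l(y)^2|\le2|k|\delta^2|a_l(y)|+k^2\delta^4.$$

Hence, uniformly in $\phi$,

$$\widetilde m_{l,z}(y,\phi)=m_{l,z}(y,\phi)+c\,a_l'(y)h'(\phi)+O\big(\delta^3+\delta^2|a_l(y)|\big).\tag{C4}$$

We insert this into (C3). On the present line, $|pe^{-zL}|^2/q=p$ and

$$c^2+\operatorname{Re}(z^2-z^4)=\operatorname{Re}(2z^2-2z^3)=2c\operatorname{Re}z=c.$$

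The first term of (C4) thus contributes $1+cG\langle a^2\rangle_y+O(\delta^3)$.

Since $\overline{pe^{-zL}}/q=e^{zL}$, integration by parts shows that the cross term between the first two terms is, up to $O(\delta^3)$,

$$2c\langle a'\rangle_y\operatorname{Re}\int e^{zL}h'=-2c\langle a'\rangle_y\operatorname{Re}(z)\int pwL'=-cG\langle a'\rangle_y .$$

All other terms are $O(\delta^3)$, because $\langle|a|^j\rangle_y\le\delta^j$ for $j\le4$. We obtain

$$|F(\tfrac12+it)|^2\le1+(\tfrac14+t^2)\,G\sum_yP_\rho(y)\langle a^2-a'\rangle_y+O(\delta^3).\tag{C5}$$

By (B1), $\int\omega_1(\frac14+t^2)=\frac13$. Lemma 7, applied with (C1), (C2), and (C5), proves the claim. No constant depends on the cutoff or on the states. ∎

## Appendix D: Calculations for the smooth-envelope method

*Proof of Lemma 6.* Relabel the output vector $|x\rangle|x-l\rangle$ as $|x,l\rangle$, with $x$ ranging over $\mathbb Z^k$. Let $U_\theta$ be multiplication by $e^{-ix\cdot\theta}$, and write $f_l:=f(\cdot,l)$. Then

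$$\rho=\bigoplus_l\int d\theta\,p^{\otimes k}(\theta)\,U_\theta|f_l\rangle\langle f_l|U_\theta^\dagger,$$

and likewise for $\sigma$. The two states have the same finite-dimensional support, on which their powers are taken. All operators below are diagonal in $l$. We write $L(\theta):=\sum_jL(\theta_j)$, and errors in vector equations are measured in norm.

*Phase operators.* Let $\Phi_1,\dots,\Phi_k$ be the commuting self-adjoint operators, with spectra in $[-\pi,\pi]$, defined by $(e^{i\Phi_j}g)(x)=g(x-e_j)$. For periodic $h$, we have $U_\theta^\dagger h(\Phi)U_\theta=h(\theta+\Phi)$.

The vectors $v_j:=-i\Phi_jf$ are real, since complex conjugation sends $\Phi_j$ to $-\Phi_j$. The inequality $|\phi|\le\frac\pi2|e^{i\phi}-1|$ on $[-\pi,\pi]$ gives $\||\Phi|^2f\|=O(\delta^2)$. Hence

$$\|v_j\|=O(\delta),\qquad v_j=\nabla_jf+O(\delta^2),\qquad\langle f,|\Phi|^3f\rangle=O(\delta^3).\tag{D1}$$

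Put $u_\theta:=\sum_jL'(\theta_j)v_j$ and

$$Q:=\int d\theta\,p^{\otimes k}(\theta)\|u_\theta\|^2=J_c\sum_j\|v_j\|^2+\mu^2\Big\|\sum_jv_j\Big\|^2.$$

By (D1), it suffices to prove $D(\rho\|\sigma)\ge kD(p\|q)-Q/3-O(\delta^{5/2})$.

*A bounded logarithmic derivative.* Let $N:=\lceil\delta^{-1/2}\rceil$. The shifted vectors

$$e^{\mp iN\Phi_j}f=f\pm Nv_j+O(N^2\delta^2)$$

have nonnegative entries. The positive part of $|v_j|-f/N$ therefore has norm $O(N\delta^2)$.

Let $a_j$ be multiplication by $v_j/f$ clipped to $[-1/N,1/N]$, and by zero where $f=0$. Then

$$\|a_j\|\le\delta^{1/2},\qquad a_jf=v_j+O(\delta^{3/2}).$$

Define $K:=\sum_ja_jL'(\Phi_j)$ and $K_\theta:=U_\theta^\dagger KU_\theta=\sum_ja_jL'(\theta_j+\Phi_j)$. Since $L'$ is Lipschitz, the preceding estimates give, uniformly in $\theta$,

$$\|K_\theta\|=O(\delta^{1/2}),\qquad K_\theta f=u_\theta+O(\delta^{3/2}),\qquad K_\theta^\dagger f=u_\theta+O(\delta^{3/2}).\tag{D2}$$

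*The analytic family.* Set

$$Z(z):=(I-iz^2K)e^{zL(\Phi)},\qquad F(z):=\operatorname{Tr}[Z(z)\sigma^z\rho^{1-z}].$$

Then $F$ satisfies the growth condition of Lemma 7, $F(0)=1$, and

$$F'(0)=\operatorname{Tr}[\rho L(\Phi)]-D(\rho\|\sigma).$$

For $z=it$, the Cauchy–Schwarz inequality and (D2) give

$$|F(z)|^2\le\operatorname{Tr}[\rho ZZ^\dagger]=1+2\operatorname{Re}\big(-iz^2\operatorname{Tr}[\rho K]\big)+t^4\big(Q+O(\delta^{5/2})\big).\tag{D3}$$

For $z=\frac12+it$, put $M_\theta:=L(\theta+\Phi)-L(\theta)$ and $\xi:=e^{zM_\theta}f$. Since $q^{\otimes k}e^L=p^{\otimes k}$,

$$|F(z)|^2\le\operatorname{Tr}[\sigma Z^\dagger Z]=\int d\theta\,p^{\otimes k}(\theta)\,\|(I-iz^2K_\theta)\xi\|^2.$$

Taylor's theorem gives $\xi=f+izu_\theta+O(\delta^2)$. Together with (D1) and (D2), it also gives

$$\begin{aligned}\|\xi\|^2&=\langle f,e^{M_\theta}f\rangle=1+\langle f,M_\theta f\rangle+\tfrac12\|u_\theta\|^2+O(\delta^3),\\\langle\xi,K_\theta\xi\rangle&=\langle f,K_\theta f\rangle+i(z-\bar z)\|u_\theta\|^2+O(\delta^{5/2}),\\\|K_\theta\xi\|^2&=\|u_\theta\|^2+O(\delta^{5/2}).\end{aligned}$$

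On this line, $i(z-\bar z)=-2t$ and $\operatorname{Re}(-iz^2)=t$. Hence

$$\begin{aligned}|F(z)|^2\le{}&1+\operatorname{Tr}[\rho L(\Phi)]-kD(p\|q)+2\operatorname{Re}\big(-iz^2\operatorname{Tr}[\rho K]\big)\\&+\big(\tfrac12-4t^2+(\tfrac14+t^2)^2\big)Q+O(\delta^{5/2}).\end{aligned}\tag{D4}$$

Apply Lemma 7 with (D3) and (D4). The terms containing $\operatorname{Tr}[\rho K]$ cancel, because $\int\omega_0(it)^2=-\frac16$ and $\int\omega_1(\frac12+it)^2=\frac16$. By (B1), the coefficient of $Q$ is

$$\tfrac1{30}+\tfrac12-\tfrac13+\tfrac2{15}=\tfrac13.$$

Therefore $-D(\rho\|\sigma)\le-kD(p\|q)+Q/3+O(\delta^{5/2})$, as required. ∎
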